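# Certifying Personalized Federated Learning Before New Data Arrive: A Minimax-Optimal PAC-Bayesian Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In PAC-Bayesian personalized federated learning, a server learns a hyper-posterior over priors. Each client then forms a Gibbs posterior from its own data, part of which may arrive after training. The server-level bound of Boroujeni, Krause and Ferrari-Trecate for this setting contains terms of order $n^{-1/2}$ in the number of clients, however much data each client holds. We remove these terms, along with the privacy assumption and the cap on the number of new samples. We then determine the price of new data. If a client moves from $m$ samples at inverse temperature $\beta$ to $N$ samples at inverse temperature $\gamma\ge\beta$, the price is, to leading order,
$$\frac{(\gamma/\sqrt N-\beta/\sqrt m)_+^2}{8(\gamma-\beta)}.$$
It vanishes exactly when $\gamma/\beta\le\sqrt{N/m}$. When datasets grow by at least a constant factor and the client-level complexity dominates, our bound is asymptotically minimax optimal, including its constant. The optimality is among all risk certificates, even those computed from the pooled raw training data.

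## 1 Introduction

*Federated learning* lets a *server* train a model on datasets that stay with their owners, the *clients*. Since clients differ, *personalized federated learning* (PFL) ends with a local adaptation step. In the PAC-PFL framework of Boroujeni et al. (2025), the server learns a *hyper-posterior* over priors, and adaptation consists of computing a Gibbs posterior.

Clients keep collecting data after training ends. The server must therefore certify posteriors that do not exist yet and that depend on samples it will never see. This is not automatic, because more data can increase the risk (Loog et al., 2019). The main theorem of Boroujeni et al. (2025) gives such a certificate, but leaves four issues open.

- **(c1)** Its gap does not vanish as the clients' datasets grow.
- **(c2)** A client may at most double its dataset, and the risk is only controlled on average over the new samples.
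- **(c3)** The inverse temperature is frozen, although Bayesian updating increases it with the sample size.
- **(c4)** There is no lower bound showing which terms are necessary.

We address all four for bounded losses, as Table 1 summarizes.

**Table 1.** The issues and where they are addressed, for $n$ clients with $m$ training samples each.

| Issue | PAC-PFL | This paper |
|---|---|---|
| (c1) server-level terms | order $n^{-1/2}$ | order $(nm)^{-1/2}$ (Theorem 4.1) |
| (c2) new samples | at most $m$, averaged | any number, realized, at all times (Proposition 4.3) |
| (c3) inverse temperature | frozen | any increase, at an explicit price (Theorem 4.1) |
| (c4) optimality | not studied | exact minimax constant (Theorem 5.2) |

## 2 Related work and novel contributions

**PAC-Bayesian multi-task learning and meta-learning.** Hyper-posteriors go back to Pentina & Lampert (2014), and Rothfuss et al. (2021) derived their Gibbs form. For the observed tasks, the strongest bounds we know are the fast-rate bounds of Guan & Lu (2022) and, for unequal sample sizes, Zakerinia & Lampert (2025). Evaluating them requires the final posteriors, which our server does not have. Ding et al. (2021) study the opposite mismatch, in which the target tasks have fewer samples than the observed ones.

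**Bounds for growing datasets.** Time-uniform PAC-Bayes bounds (Chugg et al., 2023; Li & Long, 2026) hold at all sample sizes, but are recomputed from the new samples. The closest work to ours is Theorem 4.2 of Boroujeni et al. (2025), recalled in Section 3. It is the only earlier server-level bound we know that uses the old samples alone.

**Limits of risk certification.** Luo & Barber (2024) show that black-box tests cannot assess an algorithm's risk unless they have many times its training sample size. Our lower bound concerns one fully known algorithm, allows every procedure, and identifies the constant.

**Novelties.** We compare the free energies of nested datasets at different temperatures, which yields the square-root law in the abstract. We also construct a pair of indistinguishable federations showing that no certificate can do better.

The tools are borrowed. One branch of our bound uses the conditioning argument of transductive PAC-Bayes (Derbeko et al., 2004) and the reverse martingale of Bardenet & Maillard (2015). The other uses Lindeberg's method for free energies (Chatterjee, 2005; see also Carmona & Hu, 2006). The lower bound combines the random energy model (Derrida, 1981) with a truncated second moment (Ingster & Suslina, 2003).

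## 3 Preliminaries and notation

There are $n$ independent clients. Client $i$ has an unknown distribution $\mathcal D_i$ on $\mathcal Z$ and a training set $S_i\sim\mathcal D_i^{m_i}$. Later it receives independent new samples $\tilde S_i\sim\mathcal D_i^{\tilde m_i}$, for a total of $N_i=m_i+\tilde m_i$. The loss is $\ell:\mathcal H\times\mathcal Z\to[0,1]$; other bounded losses reduce to this case by rescaling.

We write $L_i(h)=\mathbb E_{z\sim\mathcal D_i}\ell(h,z)$ for the true risk and $\hat L_S(h)$ for the average loss on a dataset $S$. We also write $\mu(f)=\int f\,d\mu$. All functions are assumed jointly measurable.

**Gibbs posterior.** For a prior $P$ on $\mathcal H$ and $\beta>0$, let
$$Z_\beta(P,S)=P(e^{-\beta\hat L_S}),\qquad dQ_\beta(P,S)=\frac{e^{-\beta\hat L_S}}{Z_\beta(P,S)}\,dP .$$
The *free energy* is
$$F_\beta(P,S)=-\frac1\beta\ln Z_\beta(P,S)=\min_\rho\Big\{\rho(\hat L_S)+\frac{KL(\rho\Vert P)}{\beta}\Big\},\tag{1}$$
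and $Q_\beta(P,S)$ attains the minimum (Catoni, 2007). The free energy lies in $[0,1]$ and is nonincreasing in $\beta$.

**Server-level risk.** Fix a data-independent hyper-prior $\mathcal P$ over priors. Client $i$ personalizes at inverse temperature $\gamma_i$. For a hyper-posterior $\mathcal Q$, the *realized risks* are
$$\mathcal R_i(\mathcal Q)=\mathbb E_{P\sim\mathcal Q}\,\mathbb E_{h\sim Q_{\gamma_i}(P,S_i\cup\tilde S_i)}L_i(h),\qquad \mathcal R(\mathcal Q)=\frac1n\sum_{i=1}^n\mathcal R_i(\mathcal Q).$$
Averaging $\mathcal R(\mathcal Q)$ over the new samples gives the *server-level true risk* $\mathcal L^S(\mathcal Q)$ of PAC-PFL. The server chooses $\beta_i\le\gamma_i$ and evaluates
$$\hat{\mathcal F}(\mathcal Q)=\frac1n\sum_{i=1}^n\mathbb E_{P\sim\mathcal Q}F_{\beta_i}(P,S_i),$$
which involves only the training sets.

**The PAC-PFL bound.** Suppose that $\gamma_i=\beta_i=\beta\ge1/n$, that $\tilde m_i\le m_i$, and that sampling from $\mathcal Q$ is differentially private. Boroujeni et al. (2025, Theorem 4.2) state that, for $\lambda_2>1$, with probability at least $1-\delta$,
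$$\mathcal L^S(\mathcal Q)\le\hat{\mathcal F}(\mathcal Q)+\Big(\frac1{n\beta}+\frac1{\lambda_2}\Big)KL(\mathcal Q\Vert\mathcal P)+\frac1n\sum_i\frac\beta{8m_i}+\frac{\lambda_2}8\sum_i\Delta_i^2+\frac{\ln(1/\delta)}{\sqrt n},\tag{2}$$
where $\Delta_i=n^{-1}\min\{1,2\sinh(2\beta\tilde m_i/N_i)\}$. If $\tilde m_i=m_i$ and $\beta\ge1/2$, the gap in (2) is at least $\sqrt{KL(\mathcal Q\Vert\mathcal P)/(2n)}+\ln(1/\delta)/\sqrt n$ for all sample sizes.

*Remark 3.1.* We do not rely on (2). Step 2 of its proof treats the change in risk caused by the new samples as a centered variable, which it need not be. For example, take a uniform prior on two hypotheses, one with constant loss $2/5$ and one with Bernoulli$(1/4)$ loss. As $\beta\to\infty$, the second is selected with probability $3/4$ after one sample and $9/16$ after two. The expected risk therefore rises by $9/320$.

## 4 Theoretical framework for certification with new data

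All proofs are in Appendix A.

**Server-level PAC-Bayesian bound.** With the convention $0/0=0$, define
$$\Gamma_i=\frac{\beta_i}{8m_i}+\frac{\big(\gamma_i/\sqrt{N_i}-\beta_i/\sqrt{m_i}\big)_+^2}{8(\gamma_i-\beta_i)},\qquad r_i=\frac14\Big(\frac{\beta_i^2}{m_i^2}+\frac{\gamma_i^2}{N_i^2}\Big).\tag{3}$$
The remainder $r_i$ is of second order, since $r_i\le32\Gamma_i^2$.

**Theorem 4.1.** *Fix $N_i\ge m_i\ge1$, $\gamma_i\ge\beta_i>0$, $\lambda>0$ and $\delta\in(0,1)$. Let*
$$A_i=\frac{\max(\lambda,\beta_i)}8\sum_{k=m_i}^{N_i-1}\frac1{k^2}+\frac{\max(\lambda,\gamma_i)}{8N_i},\qquad B_i=\Gamma_i+r_i+\frac\lambda8\Big(\frac1{m_i}+\frac8{N_i}\Big).$$
*With probability at least $1-\delta$, simultaneously for all hyper-posteriors $\mathcal Q$,*
$$\mathcal R(\mathcal Q)\le\hat{\mathcal F}(\mathcal Q)+\frac{KL(\mathcal Q\Vert\mathcal P)+\ln(1/\delta)}{n\lambda}+\frac1n\sum_{i=1}^n\min\{A_i,B_i\}.\tag{4}$$
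*The same statement holds with $\mathcal L^S$ in place of $\mathcal R$.*

For the frozen temperature of (2), take $\lambda=\beta$ and use $k^{-2}\le(k-\frac12)^{-1}-(k+\frac12)^{-1}$ in $A_i$.

**Corollary 4.2.** *Let $\gamma_i=\beta_i=\beta$, and let the $\tilde m_i$ be arbitrary. With probability at least $1-\delta$, for all $\mathcal Q$,*
$$\mathcal L^S(\mathcal Q)\le\hat{\mathcal F}(\mathcal Q)+\frac{KL(\mathcal Q\Vert\mathcal P)+\ln(1/\delta)}{n\beta}+\frac1n\sum_{i=1}^n\frac{\beta}{8m_i-4}.\tag{5}$$

Both $\lambda_2$-terms of (2) have disappeared, and the server needs no forecast of $\tilde m_i$. For fixed $n$, bounded $KL(\mathcal Q\Vert\mathcal P)$, $m_i=m$ and $\beta\asymp\sqrt m$, the gap now vanishes at rate $m^{-1/2}$. As an illustration, take $n=24$, $m=\tilde m=150$, $\beta=50$, $KL(\mathcal Q\Vert\mathcal P)=20$ and $\delta=0.05$. The gap in (2) exceeds $1.3$ for every $\lambda_2$, while the gap in (5) is about $0.061$.

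For $\beta\ge n^{-1/2}$, the only loss relative to (2) is that $8m_i$ becomes $8m_i-4$. If $m_i=m$, $2\le\beta\le m$ and $\delta\le1/e$, the smaller confidence term alone makes up for this whenever $n\le16(2m-1)^2$.

**The square-root law.** With the branch $B_i$ and $\lambda\asymp\sqrt{m/n}$, the terms of (4) containing $\lambda$ are of order $(nm)^{-1/2}$. In a large federation, the leading part of the gap is therefore $\Gamma_i$. Its first term is present even without new samples. Its second term is their price, and it vanishes exactly when
$$\gamma_i/\beta_i\le\sqrt{N_i/m_i}.$$
The usual PAC-Bayesian tuning $\gamma\propto\sqrt N$ lies on this boundary. Tempered Bayesian updating, which gives every sample the same weight $\eta$, lies beyond it. With $\beta=\eta m$ and $\gamma=\eta N$,
$$\Gamma=\frac\eta8\Big(1+\frac{\sqrt N-\sqrt m}{\sqrt N+\sqrt m}\Big).$$
Corollary 5.3 shows that $\Gamma$ is sharp. When the weights per sample are not small, $r_i$ matters and the branch $A_i$ may be better.

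**Unknown sample sizes and temperatures.** Clients may choose when to personalize, and at which temperature, after seeing their data. One event covers all such choices.

**Proposition 4.3.** *Let each client observe an infinite i.i.d. stream whose first $m_i\ge3$ points form $S_i$. Fix $\beta_i,\lambda>0$. With probability at least $1-\delta$, simultaneously for all $\mathcal Q$, all $N_i\ge m_i$ and all $\gamma_i\ge\beta_i$,*
$$\mathcal R(\mathcal Q)\le\hat{\mathcal F}(\mathcal Q)+\frac{KL(\mathcal Q\Vert\mathcal P)+\ln(1/\delta)}{n\lambda}+\frac1n\sum_{i=1}^n\Big(\Gamma_i+r_i+\frac{13\lambda}{8m_i}+4\sqrt{\frac{\ln m_i}{m_i}}\Big).$$

**Fast rates.** Fast rates at small risk also survive the arrival of new data. Let $\Phi_\eta(p)=-\eta^{-1}\ln(1-p+pe^{-\eta})$. This is a convex increasing bijection of $[0,1]$, and $c_\eta p\le\Phi_\eta(p)\le p$ with $c_\eta=(1-e^{-\eta})/\eta$.

**Proposition 4.4.** *Fix $N_i\ge m_i$ and $\gamma_i\ge\beta_i>0$, and let $t_i=(N_i/m_i)\,\Phi_{\beta_i/m_i}(m_i/N_i)$. With probability at least $1-\delta$, for all $\mathcal Q$,*
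$$\sum_{i=1}^n t_i\beta_i\,\Phi_{\gamma_i/N_i}\big(\mathcal R_i(\mathcal Q)\big)\le-\sum_{i=1}^n\mathbb E_{P\sim\mathcal Q}\ln Z_{\beta_i}(P,S_i)+KL(\mathcal Q\Vert\mathcal P)+\ln\frac1\delta .$$

When $N_i=m_i$ and $\gamma_i=\beta_i$, we have $t_i=1$. The proposition is then exactly the task-centric Catoni-type bound of Zakerinia & Lampert (2025), evaluated at Gibbs posteriors. When all clients share the same parameters, it gives
$$\mathcal R(\mathcal Q)\le\frac1{c_{\beta/m}\,c_{\gamma/N}}\Big(\hat{\mathcal F}(\mathcal Q)+\frac{KL(\mathcal Q\Vert\mathcal P)+\ln(1/\delta)}{n\beta}\Big),$$
which has no additive constant even for $\beta=m$ and $\gamma=N$.

**Optimal hyper-posterior.** Applying (1) at the server level identifies the best $\mathcal Q$.

**Corollary 4.5.** *The right-hand side of (4) is minimized by $d\mathcal Q^*\propto\prod_iZ_{\beta_i}(P,S_i)^{\lambda/\beta_i}\,d\mathcal P$.*

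For (5) the exponent is $1$, whereas (2) leads to the exponent $\lambda_2/(\lambda_2+n\beta)$. Expecting new data thus calls for no extra shrinkage towards the hyper-prior.

## 5 Minimax optimality

A server might hope to do better with other statistics, such as cross-validation estimates. We show that in the worst case it cannot. In this section all clients share $m$, $N>m$ and $\gamma$. Fix $\delta\in(0,1/2)$ and complexity budgets $K_0\ge0$ and $K>0$. We identify a prior $P$ with the hyper-posterior concentrated on it.

**Definition 5.1.** A *model* is a tuple $(\mathcal Z,\mathcal H,\ell,\mathcal P)$.

- A *certificate* is any function $U(\mathcal Q)$ of $\mathcal Q$ and the raw training sets with the following property. For all $\mathcal D=(\mathcal D_i)_i$, with probability at least $1-\delta$, we have $\mathcal L^S(\mathcal Q)\le U(\mathcal Q)$ for all $\mathcal Q$. It may depend on the model and on all parameters.
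- A pair $(\mathcal D,P)$ is *regular* if $\mathcal P(\{P\})\ge e^{-K_0}$ and each $L_i$ has a minimizer $h_i^*$ with $P(\{h_i^*\})\ge e^{-K}$.
- A certificate has *slack* $s$ if $\Pr[U(P)\le\mathcal L^S(P)+s]\ge1-\delta$ for every regular pair.

The *minimax slack* $s^*$ is the infimum of those $s$ for which every model admits a certificate with slack $s$.

Define
$$\Psi=\sqrt{\frac K{2m}}+\frac1\gamma\operatorname{dist}\Big(\sqrt K,\Big[\frac\gamma{\sqrt{8N}},\frac\gamma{\sqrt{8m}}\Big]\Big)^2,\qquad\Psi_0=\sqrt{\frac{K_0}{2nm}} .$$

**Theorem 5.2.** *(a) For all values of the parameters, the bound (4) with suitable $\beta$ and $\lambda$ has slack*
$$\Psi+32\Psi^2+3\Psi_0+4\sqrt{\frac{\ln(1/\delta)}{2nm}} .$$

*(b) Let $m\to\infty$ with $\delta$ fixed. Suppose that $\liminf N/m>1$, that $\Psi+\Psi_0\to0$, and that $\ln(nm)=o(\min\{K,\gamma^2/m\})$. Then*
$$s^*\ge(1-o(1))\max\{\Psi,\Psi_0\}.$$

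*In this regime, (4) is therefore optimal within a factor $4+o(1)$. If also $K_0=o(nK)$, then $s^*=(1+o(1))\Psi$, and (4) attains this value.*

For every $\gamma$ between $\sqrt{8mK}$ and $\sqrt{8NK}$, $\Psi$ equals $\sqrt{K/(2m)}$, the Occam bound for the old data. Outside this window, the second term of $\Psi$ is an unavoidable extra cost.

**Corollary 5.3.** *Let $m\to\infty$ with $\liminf N/m>1$, $\beta\le\gamma$, $\Gamma\to0$ and $\ln(nm)=o(\beta^2/m)$. Suppose that $\hat{\mathcal F}+\Gamma'$ is a certificate in every model with a single prior, where $\Gamma'$ depends only on the parameters. Then $\Gamma'\ge(1-o(1))\Gamma$.*

## 6 Conclusion

A server can certify its clients' future posteriors at the same rates as their present ones. To leading order, new data cost nothing while the inverse temperature grows at most like the square root of the sample size. Faster growth has the explicit price (3), and in the regime of Theorem 5.2 no certificate can avoid it.

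Some questions remain. We assume bounded losses, and our lower bound is asymptotic. We do not know whether $8m_i-4$ in (5) can be replaced by $8m_i$. Like (2), our bounds say nothing about finite-particle approximations under a continuous hyper-prior, for which the KL term is infinite.

## References

- R. Bardenet and O.-A. Maillard. Concentration inequalities for sampling without replacement. *Bernoulli*, 2015.
- M. G. Boroujeni, A. Krause, and G. Ferrari-Trecate. Personalized federated learning of probabilistic models: A PAC-Bayesian approach. *TMLR*, 2025. arXiv:2401.08351.
- P. Carmona and Y. Hu. Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.
- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- S. Chatterjee. A simple invariance theorem. arXiv preprint, 2005.
- B. Chugg, H. Wang, and A. Ramdas. A unified recipe for deriving (time-uniform) PAC-Bayes bounds. *JMLR*, 2023.
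- P. Derbeko, R. El-Yaniv, and R. Meir. Explicit learning curves for transduction and application to clustering and compression algorithms. *JAIR*, 2004.
- B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
- N. Ding, X. Chen, T. Levinboim, S. Goodman, and R. Soricut. Bridging the gap between practice and PAC-Bayes theory in few-shot meta-learning. *NeurIPS*, 2021.
- J. Guan and Z. Lu. Fast-rate PAC-Bayesian generalization bounds for meta-learning. *ICML*, 2022.
- Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.
- X. Li and J. Long. Anytime-valid PAC-Bayes certificates for adaptive test-time scaling. arXiv:2611.21241, 2026.
- M. Loog, T. Viering, and A. Mey. Minimizers of the empirical risk and risk monotonicity. *NeurIPS*, 2019.
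- Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- A. Pentina and C. H. Lampert. A PAC-Bayesian bound for lifelong learning. *ICML*, 2014.
- J. Rothfuss, V. Fortuin, M. Josifoski, and A. Krause. PACOH: Bayes-optimal meta-learning with PAC-guarantees. *ICML*, 2021.
- H. Zakerinia and C. H. Lampert. Fast rate bounds for multi-task and meta-learning with different sample sizes. *NeurIPS*, 2025. arXiv:2505.15496.

## Appendix A: Proofs and derivations

We use two standard inequalities. By Hoeffding's lemma, a centered variable $Y$ with range of length $c$ satisfies $\mathbb Ee^{sY}\le e^{s^2c^2/8}$. By McDiarmid (1989), if $V$ is a function of independent variables and changing the $j$-th one moves $V$ by at most $c_j$, then $\mathbb Ee^{s(V-\mathbb EV)}\le e^{s^2\sum_jc_j^2/8}$. The next two lemmas are also standard.

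**Lemma A.1.** *Suppose that $Y_i(P)$ depends only on the samples of client $i$, and that $\mathbb Ee^{Y_i(P)}\le1$ for each fixed $P$. Then, with probability at least $1-\delta$, all $\mathcal Q$ satisfy $\mathbb E_{P\sim\mathcal Q}\sum_iY_i(P)\le KL(\mathcal Q\Vert\mathcal P)+\ln(1/\delta)$.*

*Proof.* By change of measure, the left side is at most $KL(\mathcal Q\Vert\mathcal P)+\ln\mathcal P(e^{\sum_iY_i})$. By independence, $\mathbb E\,\mathcal P(e^{\sum_iY_i})\le1$. Apply Markov's inequality. ∎

**Lemma A.2.** *Let $\nu$ be a fixed probability measure on $\mathcal H$, and suppose that $\mathbb Ee^{sY(h)}\le e^{s^2v/8}$ for all $h$ and all $s>0$. Then $W=\beta^{-1}\ln\nu(e^{\beta Y})$ satisfies $\lambda^{-1}\ln\mathbb Ee^{\lambda W}\le\max(\lambda,\beta)v/8$ for all $\lambda>0$. In particular, $\mathbb EW\le\beta v/8$.*

*Proof.* Let $s=\max(\lambda,\beta)$. Jensen's inequality gives $e^{sW}\le\nu(e^{sY})$, and then $\mathbb Ee^{\lambda W}\le(\mathbb Ee^{sW})^{\lambda/s}\le e^{\lambda sv/8}$. ∎

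When a client and a prior are fixed, we drop $i$ and $P$ from the notation. We write $T=S\cup\tilde S=(z_1,\dots,z_N)$, and let $R$ be the true risk of $Q_\gamma(T)$. Put
$$a=(8m)^{-1/2},\qquad b=(8N)^{-1/2},\qquad\text{so that}\qquad\Gamma=\beta a^2+\frac{(\gamma b-\beta a)_+^2}{\gamma-\beta}.$$
For $\gamma>\beta$, let $\kappa=(1/\beta-1/\gamma)^{-1}$. Expanding both sides shows that, for every real $s$,
$$\gamma b^2+\kappa(s-b)^2=\beta s^2+\frac{(\gamma b-\beta s)^2}{\gamma-\beta}.\tag{6}$$
If $\gamma b>\beta a$, taking $s=a$ gives $\Gamma=\gamma b^2+\kappa(a-b)^2$. Otherwise $\Gamma=\beta a^2\ge\gamma b^2$. In both cases $\Gamma\ge\max\{\beta a^2,\gamma b^2\}$, which proves $r\le32\Gamma^2$.

### A.1 Proof of Theorem 4.1

It suffices to show, for a fixed client and prior, that
$$\lambda^{-1}\ln\mathbb Ee^{\lambda(R-F_\beta(S))}\le\min\{A,B\}.\tag{7}$$
Lemma A.1 then gives (4). By Jensen's inequality, (7) also holds with $\mathbb E[R\mid S]$ in place of $R$, which gives the claim for $\mathcal L^S$.

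Let $\Lambda=\gamma^{-1}\ln P(e^{\gamma(L-\hat L_T)})$. Jensen's inequality yields
$$R\le X:=\gamma^{-1}\ln Q_\gamma(T)(e^{\gamma L})=F_\gamma(T)+\Lambda .\tag{8}$$
Lemma A.2 applies to $\Lambda$ with $v=1/N$. Step 1 proves the bound $A$, and Steps 2–4 prove the bound $B$.

**Step 1: conditioning on the enlarged dataset.** All our quantities are symmetric in their samples. We may therefore draw $T$ first, shuffle it uniformly, and let $S$ consist of its first $m$ points. Condition on the unshuffled $T$ and fix $h$. Let $\ell_k$ be the loss at the $k$-th shuffled point, and let $M_k$ be the mean of $\ell_1,\dots,\ell_k$. Then
$$M_{k+1}-M_k=(\ell_{k+1}-M_{k+1})/k .$$
Given the points in positions $k+2,\dots,N$, the mean $M_{k+1}$ is known, and this increment is centered with range at most $1/k$. Applying Hoeffding's lemma for $k=m,\dots,N-1$ in turn gives
$$\mathbb E\big[e^{s(\hat L_T(h)-\hat L_S(h))}\mid T\big]\le e^{s^2v/8},\qquad v=\sum_{k=m}^{N-1}k^{-2}.$$
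Since $\gamma\ge\beta$,
$$F_\gamma(T)-F_\beta(S)\le F_\beta(T)-F_\beta(S)=\beta^{-1}\ln Q_\beta(T)\big(e^{\beta(\hat L_T-\hat L_S)}\big).$$
Apply Lemma A.2 conditionally on $T$ with $\nu=Q_\beta(T)$. Then apply it to $\Lambda$, which is a function of $T$. This gives
$$\mathbb Ee^{\lambda(X-F_\beta(S))}\le e^{\lambda\max(\lambda,\beta)v/8}\,\mathbb Ee^{\lambda\Lambda}\le e^{\lambda A}.$$

**Step 2: Gaussian replacement.** Assume for now that $\mathcal H$ is finite. Let $\xi(h)=L(h)-\ell(h,z)$ with $z\sim\mathcal D$. Let $g$ be a centered Gaussian vector with the same covariance $C$ as $\xi$. All entries of $C$ are at most $1/4$ in absolute value.

**Lemma A.3.** *For every probability measure $\mu$ on $\mathcal H$ and every $\eta>0$,*
$$\big|\mathbb E\ln\mu(e^{\eta\xi})-\mathbb E\ln\mu(e^{\eta g})\big|\le\eta^3/4 .$$

*Proof.* Both expectations lie in $[0,\eta^2/8]$, by Jensen's inequality and Lemma A.2. This settles $\eta\ge1/2$, so assume $\eta<1/2$. Let $d(h,h')=\mathbb E(\xi(h)-\xi(h'))^2\in[0,1]$ and $\bar d=(\mu\otimes\mu)(d)$.

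Consider $t\mapsto\ln\mu(e^{t\xi})$. Its first two derivatives at $0$ have expectations $0$ and $\bar d/2$. Its third derivative is the third central moment of a variable $Y\in[-1,1]$. If $Y$ has mean $c$, convexity gives
$$\mathbb E|Y-c|^3\le\tfrac{1+c}2(1-c)^3+\tfrac{1-c}2(1+c)^3=1-c^4\le1 .$$
Hence $|\mathbb E\ln\mu(e^{\eta\xi})-\eta^2\bar d/4|\le\eta^3/6$.

Next let $\phi(t)=\mathbb E\ln\mu(e^{\sqrt t g})$. Write $\langle\cdot\rangle$ for the average over independent $h_1,\dots,h_4$ drawn from the measure proportional to $e^{\sqrt tg}\mu$, and let $C_{jk}=C(h_j,h_k)$. Two applications of the Gaussian identity $\frac d{dt}\mathbb Ef(\sqrt tg)=\frac12\sum_{h,h'}C(h,h')\,\mathbb E\,\partial_h\partial_{h'}f(\sqrt tg)$ give
$$\phi'(t)=\tfrac14\mathbb E\langle d(h_1,h_2)\rangle,$$
$$\phi''(t)=\tfrac18\mathbb E\big\langle\big(d(h_1,h_2)-\tfrac12\big)\big(C_{11}+C_{22}+2C_{12}-4C_{13}-4C_{23}-2C_{33}+6C_{34}\big)\big\rangle .$$
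Here we subtracted the constant $1/2$ from $d$ before the second differentiation. Thus $|\phi''|\le\frac18\cdot\frac12\cdot\frac{20}4=\frac5{16}$, and $|\phi(\eta^2)-\eta^2\bar d/4|\le5\eta^4/32$. The lemma follows from $\frac16+\frac5{64}<\frac14$. ∎

Put $G=\sqrt8\,g$, so that $\mathbb Ee^{sG(h)}\le e^{s^2}$, and define
$$\varphi(\beta,s)=\beta^{-1}\mathbb E\ln P\big(e^{\beta(sG-L)}\big).$$
We have $-\beta F_\beta(S)=\ln P\big(e^{-\beta L+(\beta/m)\sum_{j\le m}\xi_j}\big)$, where the $\xi_j$ are independent copies of $\xi$. Replace them one at a time by independent copies of $g$. Each replacement is covered by Lemma A.3, with $\mu$ equal to $P$ tilted by all the other terms. Doing the same for $T$, we obtain
$$|\mathbb EF_\beta(S)+\varphi(\beta,a)|\le\frac{\beta^2}{4m^2},\qquad|\mathbb EF_\gamma(T)+\varphi(\gamma,b)|\le\frac{\gamma^2}{4N^2}.\tag{9}$$

**Step 3: changing the noise level and the temperature.** Let $0\le s\le a$. The vector $aG$ has the law of $sG+\sqrt{a^2-s^2}\,G'$, where $G'$ is an independent copy of $G$. Jensen's inequality in $G'$ gives
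$$\varphi(\beta,a)\le\varphi(\beta,s)+\beta(a^2-s^2).\tag{10}$$
If $\gamma>\beta$, Hölder's inequality under $P$ gives $\Vert e^{sG-L}\Vert_\beta\le\Vert e^{bG-L}\Vert_\gamma\,\Vert e^{(s-b)G}\Vert_\kappa$. Take logarithms and expectations, and use Lemma A.2 for the last factor:
$$\varphi(\beta,s)\le\varphi(\gamma,b)+\kappa(s-b)^2.\tag{11}$$
Combining (8)–(11) with $\mathbb E\Lambda\le\gamma b^2$, and then using (6), we get
$$\mathbb EX-\mathbb EF_\beta(S)\le\gamma b^2+\kappa(s-b)^2+\beta(a^2-s^2)+r=\beta a^2+\frac{(\gamma b-\beta s)^2}{\gamma-\beta}+r .$$
Choosing $s=\min\{a,\gamma b/\beta\}$ proves
$$\mathbb EX\le\mathbb EF_\beta(S)+\Gamma+r .\tag{12}$$
If $\gamma=\beta$, then (12) follows in the same way from (10) with $s=b$.

For general $\mathcal H$, apply (12) to the empirical measure of $J$ independent draws from $P$, and average over the draws. For each fixed dataset, $X$ and $F_\beta(S)$ converge almost surely to their values under $P$ as $J\to\infty$. Both lie in $[0,1]$, so dominated convergence gives (12) for $P$.

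**Step 4: concentration.** Changing $z_j$ moves each of $F_\gamma(T)$ and $\Lambda$ by at most $1/N$. It moves $F_\beta(S)$ by at most $1/m$, and only if $j\le m$. For $X-F_\beta(S)$ we may thus take
$$\sum_jc_j^2=m\Big(\frac1m+\frac2N\Big)^2+\frac{4(N-m)}{N^2}=\frac1m+\frac8N .$$
McDiarmid's inequality and (12) give the bound $B$ in (7). ∎

### A.2 Proof of Proposition 4.3

Write $X_{N,\gamma}$ for the variable in (8), computed from the first $N$ points of the stream. Let
$$\Xi=\sup_{N\ge m}\ \sup_{0<\gamma\le2N}(X_{N,\gamma}-\mathbb EX_{N,\gamma})_+ .$$

**Step 1: the mean of $\Xi$.** The derivative of $\gamma^{-1}\ln P(e^{\gamma f})$ in $\gamma$ is $\gamma^{-2}\int_0^\gamma s\operatorname{Var}_s(f)\,ds$, where the variance is taken under the measure proportional to $e^{sf}P$. This derivative lies in $[0,c^2/8]$ if $f$ has range of length $c$. Hence $X_{N,\gamma}-\mathbb EX_{N,\gamma}$ is $1$-Lipschitz in $\gamma$. Restricting $\gamma$ to the $2N^2$ multiples of $1/N$ therefore costs at most $1/m$.

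By McDiarmid's inequality, $\Pr[X_{N,\gamma}-\mathbb EX_{N,\gamma}\ge t]\le e^{-Nt^2/2}$. Let $t_0=\sqrt{8\ln m/m}$. Since $m\ge3$, we have $e^{-Nt_0^2/2}\le N^{-4}$ for $N\ge m$. Summing the tails over the grid and integrating them beyond $t_0$ gives
$$\mathbb E\Xi\le\frac1m+t_0+\sum_{N\ge m}2N^2\,\frac{N^{-4}}{Nt_0}\le t_0+\frac2m\le4\sqrt{\frac{\ln m}m}.$$

**Step 2: change of measure.** Let $Y=\Xi-F_\beta(S)+\mathbb EF_\beta(S)$. Changing $z_j$ moves $Y$ by at most $3/m$ if $j\le m$, and by at most $2/j$ otherwise. The squares of these numbers sum to at most $13/m$. Apply McDiarmid's inequality with the supremum restricted to $N\le N_{\max}$, and let $N_{\max}\to\infty$. Monotone convergence gives
$$\lambda^{-1}\ln\mathbb Ee^{\lambda Y}\le4\sqrt{\ln m/m}+13\lambda/(8m).$$
For $\beta\le\gamma\le2N$, (8) and (12) give
$$R\le\Xi+\mathbb EF_\beta(S)+\Gamma+r=F_\beta(S)+Y+\Gamma+r .$$
For $\gamma>2N$ the same inequality holds because $r>1$. Since $Y$ does not depend on $(N,\gamma)$, Lemma A.1 completes the proof. ∎

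### A.3 Proof of Proposition 4.4

Condition on $T$ as in Step 1 of Appendix A.1, and let $I_j$ indicate that $z_j$ is placed in $S$. Indicators of a uniformly random subset of fixed size are negatively associated (Joag-Dev & Proschan, 1983). In particular, $\mathbb E\prod_jf_j(I_j)\le\prod_j\mathbb Ef_j(I_j)$ for nonnegative nonincreasing functions $f_j$. With $\theta=m/N$ and $\eta=\beta/m$,
$$\mathbb E\big[e^{-\beta\hat L_S(h)}\mid T\big]\le\prod_{j=1}^N\big(1-\theta+\theta e^{-\eta\ell(h,z_j)}\big)\le(1-\theta+\theta e^{-\eta})^{N\hat L_T(h)}=e^{-t\beta\hat L_T(h)} .$$
The second inequality holds because $v\mapsto\ln(1-\theta+\theta e^{-\eta v})$ is convex and vanishes at $0$. Since $t\beta\le\gamma$, integrating over $P$ gives
$$\mathbb E[Z_\beta(S)\mid T]\le e^{-t\beta F_{t\beta}(T)}\le e^{-t\beta F_\gamma(T)} .$$

Write $\Phi=\Phi_{\gamma/N}$ and $W=P(e^{\gamma(\Phi(L)-\hat L_T)})$. Convexity of the exponential gives $\mathbb Ee^{-\gamma\hat L_T(h)}\le e^{-\gamma\Phi(L(h))}$, so $\mathbb EW\le1$. As in (8), convexity of $\Phi$ gives $\Phi(R)\le F_\gamma(T)+\gamma^{-1}\ln W$. Therefore
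$$\mathbb E\big[e^{t\beta\Phi(R)}Z_\beta(S)\big]\le\mathbb EW^{t\beta/\gamma}\le1 .$$
Apply Lemma A.1, and then Jensen's inequality for $\Phi$ under $\mathcal Q$. ∎

### A.4 Proof of Theorem 5.2

Let $x=\sqrt K$, so that $\Psi=2ax+\gamma^{-1}\operatorname{dist}(x,[\gamma b,\gamma a])^2$. Step 1 proves part (a), and Steps 2–5 prove part (b).

**Step 1: the upper bound.** Choose $\beta\le\gamma$ as follows.

- If $x>\gamma a$, take $\beta=\gamma$. Then $\Gamma=\gamma a^2$.
- If $\gamma b\le x\le\gamma a$, take $\beta=x/a$. Then $\Gamma=ax$.
- If $x<\gamma b$, take $1/\beta=1/\gamma+(a-b)/x$. Then $\beta a<\gamma b$, and (6) gives $\Gamma=\gamma b^2+x(a-b)$.

In each case $K/\beta+\Gamma=\Psi$, and so $r\le32\Psi^2$.

For a regular pair, (1) gives $F_\beta(P,S_i)\le\hat L_{S_i}(h_i^*)+K/\beta$. Also $\frac1n\sum_iL_i(h_i^*)\le\mathcal L^S(P)$. By Hoeffding's inequality, with probability at least $1-\delta$,
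$$\hat{\mathcal F}(P)\le\mathcal L^S(P)+K/\beta+\sqrt{\ln(1/\delta)/(2nm)} .\tag{13}$$
The KL term in (4) is at most $K_0$. Use the branch $B$, and choose $\lambda$ to minimize
$$\frac{K_0+\ln(1/\delta)}{n\lambda}+\frac{9\lambda}{8m}.$$
The minimum is $3\sqrt{(K_0+\ln(1/\delta))/(2nm)}$, and part (a) follows.

For part (b), fix $\epsilon>0$ such that $8\epsilon\le1-m/N$ for all large $m$. Below, $c$ denotes positive constants depending only on $\epsilon$, and all statements are for sufficiently large $m$. We need a detection lemma.

**Lemma A.4.** *Let $y\to\infty$ and $y^2=o(k)$. Toss each of $M=\lfloor e^{y^2}/2\rfloor$ coins $k$ times. Under the null, all coins are fair. Under the alternative, one uniformly chosen coin has mean $1/2-u$, where $u=(1-\epsilon)y/\sqrt{2k}$. Then the total variation distance between the two laws is eventually at most $e^{-cy^2}$.*

*Proof.* The likelihood ratio is $M^{-1}\sum_hV_h$, where $V_h$ is the ratio for coin $h$ alone. Under the null, the $V_h$ are i.i.d. with mean $1$. Let $\tau=e^{(1-\epsilon)y^2}$ and $V_h'=V_h\mathbf 1\{V_h\le\tau\}$, so that $\operatorname{Var}V_h'\le\tau$. The distance equals
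$$\mathbb E\Big(1-\frac1M\sum_hV_h\Big)_+\le1-\mathbb EV_1'+\sqrt{\tau/M}.$$
The last term is at most $2e^{-\epsilon y^2/2}$.

The term $1-\mathbb EV_1'$ is the probability that $V_1>\tau$ when coin $1$ is biased. In that case $\ln V_1$ is a sum of $k$ i.i.d. terms, each with mean $(2+o(1))u^2$ and range $(4+o(1))u$. Its mean is thus $(1+o(1))(1-\epsilon)^2y^2$. Hoeffding's inequality bounds the probability by $\exp(-(1+o(1))\epsilon^2y^2/4)$. ∎

**Step 2: the construction.** Define
$$y=\min\{x,\gamma a\},\qquad\omega=\min_{0<s\le\gamma}\Big\{\frac{y^2}s+sb^2\Big\},\qquad t=\epsilon ay,\qquad u=2ay-2t .$$
The hypotheses give $\ln(nm)=o(y^2)$ and $y^2=o(m)$. The minimum defining $\omega$ is attained at $s_0=\min\{\gamma,y/b\}\ge y/a$. Checking the three cases of Step 1 shows that
$$\Psi=K/\gamma+\gamma b^2+(2ay-\omega).\tag{14}$$
Taking $s=y/a$ in the definition of $\omega$ gives
$$2ay-\omega\ge ay(1-m/N)\ge8t .\tag{15}$$
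Since also $2ay\le\Psi$, each of $K/\gamma$, $\gamma b^2$, $\omega$ and $t$ is at most $\Psi$ and tends to $0$.

Let $f_0=\frac12+K/\gamma-\omega$, and define $p$ by $\Phi_{\gamma/N}(p)=f_0-3t$. Uniformly in $p$, we have $p-\Phi_\eta(p)=\eta p(1-p)/2+O(\eta^2)$. Hence $p\to1/2$ and $p=f_0-3t+(1+o(1))\gamma b^2$. By (14),
$$p-(\tfrac12-u)=\Psi-5t+o(\Psi)\ge(1-3\epsilon)\Psi .\tag{16}$$

Let $\mathcal H$ be the disjoint union of finite sets $\mathcal H_1$ and $\mathcal H_2$, with $\mathcal Z=\{0,1\}^{\mathcal H}$ and $\ell(h,z)=z_h$. There is a single prior $P$. The set $\mathcal H_1$ has $\lfloor e^{y^2}/2\rfloor$ elements, each of prior mass $e^{-K}$. The remaining mass, which is at least $1/2$, is uniform on $\mathcal H_2$. The size of $\mathcal H_2$ is chosen in Step 3. The coordinates of $z$ are independent, with the following means.

- In the *null federation*, every client has mean $1/2$ on $\mathcal H_1$ and mean $p$ on $\mathcal H_2$.
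- A *planted federation* is the same, except that client $i$ has one hypothesis $h_i^*\in\mathcal H_1$ with mean $1/2-u$.

By (16), $h_i^*$ minimizes $L_i$. Every planted federation therefore forms a regular pair with $P$.

**Step 3: the posteriors after the new data arrive.** Fix a client. For $E\subset\mathcal H$, let
$$f(E)=-\gamma^{-1}\ln\sum_{h\in E}P(\{h\})\,e^{-\gamma\hat L_T(h)} .$$
The posterior mass of $E$ is proportional to $e^{-\gamma f(E)}$. Note that $\gamma t\ge s_0t\ge\epsilon y^2$. Each of the following statements fails with probability at most $e^{-cy^2}$.

(i) *The set $E$ of unplanted hypotheses in $\mathcal H_1$ satisfies $f(E)\ge f_0-t$.* Let $\zeta=\frac12-\hat L_T$. Since $s_0\le\gamma$,
$$\gamma^{-1}\ln\sum_{h\in E}e^{\gamma\zeta(h)}\le s_0^{-1}\ln\sum_{h\in E}e^{s_0\zeta(h)} .$$
The last sum has expectation at most $e^{y^2+s_0^2b^2}=e^{s_0\omega}$. By Markov's inequality, the right side exceeds $\omega+t$ with probability at most $e^{-s_0t}$.

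(ii) *We have $f_0-4t\le f(\mathcal H_2)\le f_0-2t$.* The variables $e^{-\gamma\hat L_T(h)}$, $h\in\mathcal H_2$, are i.i.d. with mean $e^{-\gamma(f_0-3t)}$. Choose $|\mathcal H_2|$ so large that their average is within a factor $2$ of this mean with probability at least $1-e^{-y^2}$. On that event, $|f(\mathcal H_2)-(f_0-3t)|\le(\ln4)/\gamma\le t$.

(iii) *In a planted federation, $f(\{h^*\})\le f_0-5t$.* By Hoeffding's inequality, $\hat L_T(h^*)\le\frac12-u+t$ except with probability $e^{-2Nt^2}\le e^{-\epsilon^2y^2/4}$. Then $f(\{h^*\})\le f_0+\omega-2ay+3t$, and (15) applies.

On these events the posterior puts mass at least $1-2e^{-\gamma t}$ on $\mathcal H_2$ in the null federation, and on $h^*$ in a planted one. Consequently,
$$\mathbb E|\mathcal L^S(P)-p|\le e^{-cy^2}\quad\text{(null)},\qquad\mathbb E|\mathcal L^S(P)-(\tfrac12-u)|\le e^{-cy^2}\quad\text{(planted)}.$$
Since $\ln m=o(y^2)$, these deviations are at most $1/m$ with probability $1-o(1)$, uniformly over the planted hypotheses.

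**Step 4: the server cannot tell the federations apart.** Draw the $h_i^*$ independently and uniformly from $\mathcal H_1$. Apply Lemma A.4 with $k=m$ to each client. The resulting law of $(S_1,\dots,S_n)$ is within $ne^{-cy^2}=o(1)$ of the null law in total variation.

Let $U$ be a certificate with slack $s$. Validity in the null federation gives $U(P)\ge p-1/m$ with probability at least $1-\delta-o(1)$. The same then holds under the planted mixture. Under that mixture, the slack property gives $U(P)\le\frac12-u+1/m+s$ with probability at least $1-\delta-o(1)$.

Since $\delta<1/2$, the two events intersect. By (16), $s\ge(1-3\epsilon)\Psi-2/m$. As $1/m=o(\Psi)$ and $\epsilon$ is arbitrarily small, $s^*\ge(1-o(1))\Psi$.

**Step 5: the server-level term.** If $K_0\le nK$, then $\Psi_0\le\Psi$ and there is nothing more to prove. Along the remaining indices, $K_0\to\infty$ and $K_0=o(nm)$.

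Take $\lfloor e^{K_0}/2\rfloor$ hypotheses whose losses are independent coins, and let $\mathcal P$ be uniform over the point-mass priors. Compare the federation in which all coins are fair with one in which all clients share a uniformly chosen coin of mean $1/2-(1-\epsilon)\Psi_0$. The prior concentrated on that coin gives a regular pair. By Lemma A.4 with $k=nm$ and $y^2=K_0$, the two laws are at distance $o(1)$.

Validity for fair coins forces $\min_PU(P)\ge1/2$ with probability at least $1-\delta$. As in Step 4, every certificate then has slack at least $(1-\epsilon)\Psi_0$. ∎

### A.5 Proof of Corollary 5.3

Put $x=\beta a$ if $\gamma b\le\beta a$, and $x=\kappa(a-b)$ otherwise. In both cases $\beta(a-b)\le x\le\beta a$. Let $K=x^2$ and $K_0=0$.

The given $\beta$ is then the one selected in Step 1 of Appendix A.4. Hence $\Psi=K/\beta+\Gamma\le2\Gamma$, and the hypotheses of Theorem 5.2(b) hold. By (13), the certificate $\hat{\mathcal F}+\Gamma'$ has slack $K/\beta+\Gamma'+o(\Gamma)$. The model in Steps 2–4 has a single prior, so this slack is at least $(1-o(1))\Psi$. Subtracting $K/\beta$ gives $\Gamma'\ge(1-o(1))\Gamma$. ∎
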